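# The complexity of the Procrustes problem on the indefinite Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of globally minimizing $\|GX-B\|_F^2$ subject to $X^TAX=J$, where $A$ and $J$ are signature matrices of orders $n$ and $k$. Let $q$ be $n$ minus the larger inertia index of $J$. Let $L=\log_2(n\rho/\varepsilon)$, where $\varepsilon$ is the accuracy and $\rho$ bounds the norms of $G$, $G^\dagger$ and $B$. For $q=0$, one singular value decomposition solves the problem. For $q\ge1$, we give a deterministic algorithm with running time $2^{O(q^2L^3)}$ times a polynomial in the input length. Under the exponential time hypothesis, this exponent is optimal up to an absolute constant, for every $q$ and every pattern of signs. In particular, solving the well-conditioned Procrustes problem on the Lorentz group to inverse polynomial accuracy takes time $n^{\Theta(\log^2 n)}$. The same holds on the Stiefel manifold with $k=n-1$, for which NP-hardness was recently established. Both bounds come from the root-exponential rate of rational approximation of the square root.

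## 1. Introduction

Many alignment and fitting tasks take the form

$$f_*=\min_{X\in \mathrm{iSt}_{A,J}} f(X),\qquad f(X)=\|GX-B\|_F^2, \tag{1.1}$$

where $G\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times k}$, and $\mathrm{iSt}_{A,J}=\{X\in\mathbb R^{n\times k}:X^TAX=J\}$ is the *indefinite Stiefel manifold* studied by Tiep and Son [17]. Here $A$ is symmetric and nonsingular, and $J$ is a symmetric involution. A linear change of variables that preserves the form of (1.1) gives

$$A=\mathrm{diag}(I_p,-I_m),\qquad J=\mathrm{diag}(I_{k_p},-I_{k_m}),\qquad k_p\le p,\quad k_m\le m.$$

We assume this form throughout. After changing the signs of $A$ and $J$ if necessary, we also have $k_p\ge k_m$.

The classical case is $A=J=I_n$. The term $\|GX\|_F^2$ is then constant, and Schönemann [12] obtained a minimizer from the singular value decomposition (SVD) of $G^TB$. Another tractable case is that of fixed $k$, since systems with a bounded number of quadratic constraints can be solved in polynomial time [1, 2, 5].

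For $A=I_n$ and $k<n$, (1.1) is the unbalanced Procrustes problem; see, e.g., [4]. Shu [14] recently proved that it is NP-hard already for $k=n-1$, and noted that his proof gives no meaningful hardness of approximation. The semidefinite relaxation reviewed in [14, sect. 2.2] approximates a shifted objective within a factor $O(\log n)$, but it does not approximate $f_*$ within any factor.

For indefinite $A=J$, the feasible set is the $J$-orthogonal group [6, 7]. The Procrustes problem on this group was used as a test in [17, sect. 6.2], where gradient descent stopped at nonoptimal points in two of the four reported runs. Sha [13] considered it on the Lorentz group and explained why the classical closed-form methods do not carry over. Subsequent work has supplied new metrics, retractions and Newton-type methods [10, 11, 16, 18], all aimed at critical points. This leaves the question of how much it costs to solve (1.1) *globally* to a prescribed accuracy.

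**Contribution and outline.** We define the *type* and the *defect* of (1.1) as

$$(q_1,q_2,q_3)=(p-k_p,\ m-k_m,\ k_m),\qquad q=q_1+q_2+q_3=n-k_p .$$

Stiefel manifolds have type $(q,0,0)$ and $J$-orthogonal groups have type $(0,0,q)$. The Lorentz group has type $(0,0,1)$.

An *instance* consists of $A$, $J$, rational matrices $G$ and $B$, a rational $\varepsilon\in(0,1]$, and an integer $\rho\ge1$ such that

$$\rho^{-1}\le\sigma_{\min}(G),\qquad \|G\|\le\rho,\qquad \|B\|\le\rho .$$

In particular, $G$ has full column rank. Let $\beta$ be the bit length of the instance and $L=\log_2(n\rho/\varepsilon)$. We show that, for every type with $q\ge1$, the cost of computing $f_*$ within $\varepsilon$ is

$$2^{\Theta(q^2L^3)}\,\beta^{O(1)} .$$

The upper bound (Theorem 3.3) is unconditional. The lower bound (Theorem 5.4) assumes the exponential time hypothesis (ETH). Both also hold for relative error. To our knowledge, neither was known for any type, including $(1,0,0)$.

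In section 2, we eliminate all but $nq$ variables. The algorithm is given in section 3. In section 4, we encode Boolean formulae by a small number of matrix equations, and in section 5 we embed these equations in (1.1).

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$th unit vector is $e_i$, the vector of ones is $\mathbf 1$, and $[U;V]$ denotes $U$ stacked on $V$. Running times count bit operations. Constants implied by $O(\cdot)$ in our estimates are absolute.

## 2. The reduced problem

A feasible matrix whose columns are unit coordinate vectors shows that

$$f_*\le4n\rho^2.\tag{2.1}$$

Moreover, for any $X\in\mathbb R^{n\times k}$,

$$f(X)\le 4n\rho^2\quad\Longrightarrow\quad \|GX\|_F\le3\rho\sqrt n,\qquad \|X\|_F^2\le 9n\rho^4. \tag{2.2}$$

Hence the minimum in (1.1) is attained. With $M=G^TG$ and $C=G^TB$, we have $f=f_{M,C}+\|B\|_F^2$, where

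$$f_{M,C}(X)=\mathrm{tr}(X^TMX)-2\,\mathrm{tr}(C^TX).$$

Split $X=[X_+\ X_-]$ and $C=[C_+\ C_-]$ after column $k_p$. Put $\Sigma=\mathrm{diag}(I_{q_1},-I_{q_2},-I_{q_3})$, so that $A=\mathrm{diag}(I_{k_p},\Sigma)$. For $Y\in\mathrm{iSt}_{A,\Sigma}\subset\mathbb R^{n\times q}$, let $Y_-$ consist of its last $q_3$ columns, and define

$$\mathcal X(Y)=\{[X_+\ Y_-]:X_+\in\mathbb R^{n\times k_p},\ X_+X_+^T=A-Y\Sigma Y^T\}.$$

**Proposition 2.1.**

i) Each $\mathcal X(Y)$ is a nonempty subset of $\mathrm{iSt}_{A,J}$.

ii) Each $X\in\mathrm{iSt}_{A,J}$ lies in some $\mathcal X(Y)$ with $\|Y\|_F^2\le n+2\|X\|_F^2$.

iii) For any symmetric $M$ and any $C$, the minimum of $f_{M,C}$ over $\mathcal X(Y)$ is

$$F(Y)=F_0(Y)-2\,\mathrm{tr}\,S(Y)^{1/2},\tag{2.3}$$

where $S(Y)=C_+^T(A-Y\Sigma Y^T)C_+\succeq0$ and

$$F_0(Y)=\mathrm{tr}\big(M(A-Y\Sigma Y^T)\big)+\mathrm{tr}(Y_-^TMY_-)-2\,\mathrm{tr}(C_-^TY_-).$$

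*Proof.* For square $W$, the equations $W^TAW=A$ and $WAW^T=A$ are equivalent.

i) By Sylvester's law of inertia, $A$ is positive definite on the $A$-orthogonal complement of the range of $Y$. An $A$-orthonormal basis $X_+$ of this complement makes $W=[X_+\ Y]$ satisfy both equations, so $\mathcal X(Y)$ is nonempty. Conversely, $X_+X_+^T=A-Y\Sigma Y^T$ means that $WAW^T=A$. Hence $[X_+\ Y_-]$ is feasible.

ii) Completing $X$ in the same way shows that $A-XJX^T$ has $q_1$ positive and $q_2$ negative eigenvalues. Its spectral decomposition gives

$$A-XJX^T=Y_0\,\mathrm{diag}(I_{q_1},-I_{q_2})\,Y_0^T,\qquad \|Y_0\|_F^2=\|A-XJX^T\|_*\le n+\|X\|_F^2 .$$

Then $W=[X_+\ Y_0\ X_-]$ satisfies $WAW^T=A$, and we take $Y=[Y_0\ X_-]$.

iii) Given one admissible $X_+$, the others are $X_+Q$ with $Q$ orthogonal. The corresponding value of $f_{M,C}$ is $F_0(Y)-2\,\mathrm{tr}(C_+^TX_+Q)$. By the SVD, the maximum of the last trace is $\|C_+^TX_+\|_*=\mathrm{tr}\,S(Y)^{1/2}$. ∎

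Thus one eigendecomposition and one SVD turn $Y$ into a feasible $X$ with $f_{M,C}(X)=F(Y)$. For type $(1,0,0)$, this reduction is [14, Lem. 3.1].

The next lemma restores feasibility by means of the generalized polar decomposition; cf. [7].

**Lemma 2.2.** If $X^TAX=J-E$ with $\|E\|\le1/2$, then $XW\in\mathrm{iSt}_{A,J}$ for some $W$ with $\|W-I\|\le\|E\|$.

*Proof.* Define $W=(I-JE)^{-1/2}$ by the binomial series. Since $E$ is symmetric, $W^TJ=JW$. Hence $W^T(J-E)W=JW(I-JE)W=J$. Also, $\|W-I\|\le(1-\|E\|)^{-1/2}-1\le\|E\|$. ∎

We use it to enlarge the type of an instance while almost preserving its value.

**Lemma 2.3.** Let $A_1,J_1$ be signature matrices, with $J_1$ possibly empty, and let $X_1\in\mathrm{iSt}_{A_1,J_1}$ have unit coordinate vectors as columns. For $\lambda\ge3\rho\sqrt n$, let $f'_*$ be the optimal value of (1.1) with the data

$$\mathrm{diag}(A,A_1),\quad \mathrm{diag}(J,J_1),\quad \mathrm{diag}(G,\lambda I),\quad \mathrm{diag}(B,\lambda X_1).$$

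Then $f_*-68n^2\rho^4/\lambda^2\le f'_*\le f_*$.

*Proof.* The matrices $\mathrm{diag}(X,X_1)$ give the upper bound. Let $[X_{11};X_{21}]$ be the first $k$ columns of a minimizer of the enlarged problem. Then

$$f(X_{11})+\lambda^2\|X_{21}\|_F^2\le f'_*\le4n\rho^2 .$$

Consequently $X_{11}^TAX_{11}=J-X_{21}^TA_1X_{21}$ differs from $J$ by at most $\omega=4n\rho^2/\lambda^2\le1/2$ in norm. Lemma 2.2 and (2.2) give $\sqrt{f_*}\le\sqrt{f'_*}+3\rho\sqrt n\,\omega$. Squaring yields $f_*\le f'_*+17n\rho^2\omega$. ∎

## 3. A quasi-polynomial algorithm

Assume that $q\ge1$, so that $n\ge2$. We show that $F$ is nearly determined by $O(q^2L^2)$ quadratic functions of $Y$.

Let $T=2^\ell$ be the least power of two with $T\ge32n\rho^4/\varepsilon$. Then $\ell\ge5$ and $\ell=O(L)$. By (2.2) and Proposition 2.1,

$$f_*=\|B\|_F^2+\min_{Y\in\mathcal Y}F(Y),\qquad \mathcal Y=\{Y\in\mathrm{iSt}_{A,\Sigma}:\|Y\|_F^2\le T\}.\tag{3.1}$$

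Put $h=\ln(1+1/\ell)$. For $j\in\mathbb Z$, set $t_j=(1+1/\ell)^j$ and $\alpha_j=2ht_j/\pi$. The index set $\mathcal I=\{j:T^{-2}\le t_j\le T^4\}$ has $O(\ell^2)$ elements.

The following is a standard sinc-quadrature version [15] of Newman's approximation [9]. We include the proof to fix the constants.

**Lemma 3.1.** The function $\varrho(x)=\sum_{j\in\mathcal I}\alpha_jx/(x+t_j^2)$ satisfies $|\varrho(x)-\sqrt x|\le1/T$ on $[0,T^2]$. Moreover, $\sum_{j\in\mathcal I}\alpha_jt_j^2\le T^{12}$.

*Proof.* Let $x>0$ and $y=\frac12\ln x$. By Poisson summation,

$$\sum_{j\in\mathbb Z}\frac{\alpha_jx}{x+t_j^2}=\frac{h\sqrt x}{\pi}\sum_{j\in\mathbb Z}\operatorname{sech}(jh-y)=\sqrt x\sum_{i\in\mathbb Z}\operatorname{sech}\frac{\pi^2i}{h}\,\cos\frac{2\pi iy}{h}.$$

Since $h\le1/\ell$, this differs from $\sqrt x$ by at most $4T\sum_{i\ge1}\mathrm e^{-\pi^2i\ell}\le T^{-2}$.

The $j$th term on the left is at most $\frac{2h}{\pi}\min(t_j,x/t_j)$, and

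$$\frac{2h}{\pi}\sum_{i\ge0}(1+1/\ell)^{-i}=\frac{2h(\ell+1)}{\pi}\le1 .$$

Each of the two omitted tails is therefore at most $T^{-2}$. The same geometric sum gives $\sum_{j\in\mathcal I}\alpha_j\le T^4$, which proves the last claim. ∎

Let $E_-$ consist of the last $m$ columns of $I_n$, so that $A=I_n-2E_-E_-^T$. Then

$$S(Y)=D-U\Theta U^T,\qquad D=C_+^TC_+,\quad U=C_+^T[E_-\ E_-\ Y],\quad \Theta=\mathrm{diag}(I_{2m},\Sigma).$$

The matrix $D$ is positive semidefinite and independent of $Y$. The matrix $U$ is affine in $Y$ and has $2m+q\le3q$ columns. For $j\in\mathcal I$, put

$$P_j(Y)=U^T(D+t_j^2I)^{-1}U,\qquad P'_j(Y)=U^T(D+t_j^2I)^{-2}U .$$

Let $\psi(Y)\in\mathbb R^\mu$ list $F_0(Y)$ and all entries of these matrices. Then $\mu=O(q^2\ell^2)$, and each component of $\psi$ is a rational polynomial of degree at most two.

**Proposition 3.2.** On $\mathcal Y$, we have $\|\psi(Y)\|_\infty\le T^{10}$. If $Y,\tilde Y\in\mathcal Y$ satisfy $\|\psi(Y)-\psi(\tilde Y)\|_\infty\le T^{-36}$, then $|F(Y)-F(\tilde Y)|\le\varepsilon/4$.

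*Proof.* Since $\|M\|,\|C\|\le\rho^2$ and $\rho^4\le T/32$, on $\mathcal Y$ we have

$$|F_0|\le T^2,\quad \|S\|\le T^2,\quad \|U\|_F^2\le T^2/16,\quad \|P_j\|_F\le T^6,\quad \|P'_j\|_F\le T^{10}.$$

This proves the first claim.

As $S\succeq0$ and $\Theta^2=I$, the Sherman–Morrison–Woodbury formula shows that $\Theta-P_j$ has the inverse

$$W_j=\Theta+\Theta U^T(S+t_j^2I)^{-1}U\Theta,\qquad \|W_j\|\le T^6.$$

The same formula gives

$$\mathrm{tr}(S+t_j^2I)^{-1}=\mathrm{tr}(D+t_j^2I)^{-1}+\mathrm{tr}(W_jP'_j).\tag{3.2}$$

Mark the quantities belonging to $\tilde Y$ by a tilde. Since $3q\le T$, both $\|P_j-\tilde P_j\|_F$ and $\|P'_j-\tilde P'_j\|_F$ are at most $T^{-35}$. From $W_j-\tilde W_j=W_j(P_j-\tilde P_j)\tilde W_j$ and $\|\tilde W_j\|_F\le T^7$, we obtain

$$|\mathrm{tr}(W_jP'_j)-\mathrm{tr}(\tilde W_j\tilde P'_j)|\le T^{12}T^{-35}T^{10}+T^7T^{-35}\le2T^{-13}.$$

Now $\mathrm{tr}\,\varrho(S)=\sum_{j\in\mathcal I}\alpha_j\big(k_p-t_j^2\,\mathrm{tr}(S+t_j^2I)^{-1}\big)$. Hence (3.2) and Lemma 3.1 give $|\mathrm{tr}\,\varrho(S)-\mathrm{tr}\,\varrho(\tilde S)|\le2/T$. Replacing $\varrho$ by the square root changes each trace by at most $n/T$. By (2.3),

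$$|F(Y)-F(\tilde Y)|\le T^{-36}+4(n+1)/T\le8n/T\le\varepsilon/4.\qquad∎$$

We need the following case of a theorem of Grigoriev and Pasechnik [5, Thm. 1.2 and Rem. 1.3].

> **(GP)** Given $\kappa$ rational polynomial equations of degree at most two in $v$ real unknowns, one can find a real algebraic solution, or decide that none exists, in time $(2v)^{O(\kappa)}$ times a polynomial in the input length. The solution can be approximated in time polynomial in the length of its representation and in the number of requested digits.

**Algorithm 1** (global minimization of (1.1)).

1. Compute $T$ and the coefficients of $\psi$.
2. Divide $[-T^{10},T^{10}]^\mu$ into closed cubes of side $T^{-36}$.
3. For each cube, use (GP) to find $Y\in\mathcal Y$ with $\psi(Y)$ in the cube, if there is one.
4. Evaluate $F$ within $\varepsilon/4$ at each point found.
5. Return the point $\hat Y$ with the smallest computed value $\hat F$, together with $\hat f=\hat F+\|B\|_F^2$.

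**Theorem 3.3.** Algorithm 1 runs in time $2^{O(q^2L^3)}\beta^{O(1)}$. Its output satisfies

$$|\hat f-f_*|\le\varepsilon,\qquad \min_{X\in\mathcal X(\hat Y)}f(X)\le f_*+\varepsilon .$$

*Proof.* Some cube contains the image of a minimizer in (3.1). By Proposition 3.2, the point found for that cube is optimal within $\varepsilon/4$. Both inequalities follow from this and the accuracy of step 4.

There are $(2T^{46})^\mu=2^{O(q^2\ell^3)}$ cubes. Write each inequality in step 3 as an equation with a squared slack variable. This gives $O(\mu)$ quadratic equations in $nq+O(\mu)=T^{O(1)}$ unknowns, with coefficients of length polynomial in $\beta$. By (GP), each cube costs $T^{O(\mu)}\beta^{O(1)}$.

In step 4, it suffices to know $Y$ to $O(\ell)$ binary digits. This follows from Weyl's eigenvalue inequality and the Hölder continuity of $x\mapsto\sqrt{\max(x,0)}$. ∎

Small residuals can be treated by linearization, which gives a relative guarantee as well.

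**Corollary 3.4.** A number $\hat f$ with $|\hat f-f_*|\le\varepsilon f_*$ can be computed in time $2^{O(q^2L^3)}\beta^{O(1)}$.

*Proof.* Write $x\lesssim y$ for $x\le(n\rho)^{O(1)}y$. Let $\bar X=G^\dagger B$, $E=J-\bar X^TA\bar X$ and $\omega=\|E\|_F$. If $\bar X+Z_*$ is a minimizer, then $f_*=f(\bar X)+d^2$ with $d=\|GZ_*\|_F$, and

$$E=\mathcal L(Z_*)+Z_*^TAZ_*,\qquad \mathcal L(Z)=\bar X^TAZ+Z^TA\bar X .$$

By (2.2), this implies $\omega\lesssim d$. Fix a sufficiently large absolute constant $c$. If $\omega>\varepsilon(n\rho)^{-c}$, then $f_*\ge\varepsilon^2(n\rho)^{-O(1)}$, and we apply Theorem 3.3 with accuracy $\varepsilon^3(n\rho)^{-O(1)}$.

Otherwise, Lemma 2.2 gives $d\lesssim\omega$. The map $\mathcal L$ onto the symmetric matrices has the right inverse $E'\mapsto\frac12\bar X(J-E)^{-1}E'$, whose norm is $\lesssim1$. Compute by linear algebra

$$d_0^2=\|GZ_0\|_F^2=\min\{\|GZ\|_F^2:\mathcal L(Z)=E\}.$$

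The right inverse gives $d_0\lesssim\omega$. Applying it to $Z_*^TAZ_*$ gives $d_0-d\lesssim\omega^2$. Since $\bar X+Z_0$ violates the constraint by $Z_0^TAZ_0$, Lemma 2.2 gives $d-d_0\lesssim\omega^2$. Thus $|d-d_0|\lesssim\omega d$, so $|d-d_0|\le\varepsilon d/3$ by the choice of $c$. We return $f(\bar X)+d_0^2$. ∎

## 4. Systems of quadratic matrix equations

Define the *size* $\nu$ of a 3-CNF formula as its number of variables plus twice its number of clauses. By the sparsification lemma [8], ETH implies that, for some $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0\nu})$.

We first encode $\ell$ Boolean variables by three quadratic forms in about $2^\ell$ unknowns. Grouping variables in this way is a standard device in parameterized complexity; cf. [3].

**Lemma 4.1.** Let $g,\ell\ge1$, $K=2^\ell$, and let $\varphi$ be a formula of size at most $g\ell$. In time $(gK)^{O(1)}$, one can compute $3g+1$ rational symmetric matrices $Q_i$ of order $d=gK+1$ with $\|Q_i\|\le1$, and a rational $\Delta\in[(gK)^{-O(1)},1]$, such that:

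i) if $\varphi$ is satisfiable, some unit vector $\zeta$ has $\zeta^TQ_i\zeta=0$ for all $i$;

ii) otherwise, $\max_i|\zeta^TQ_i\zeta|\ge\Delta\|\zeta\|^2$ for all $\zeta$.

*Proof.* A clause holds exactly when the sum of its three literals equals $1+y'+y''$ for some values of two new bits $y',y''$. Thus $\varphi$ becomes a system of integer equations $v^Ty=v_0$ for $y\in\{0,1\}^{g\ell}$, each with $\|v\|_1\le5$ and $|v_0|\le2$.

Divide the bits into $g$ groups of length $\ell$. The vector $\zeta$ consists of a scalar $u$ and one vector $\xi=(\xi_0,\dots,\xi_{K-1})$ per group. Represent the $j$th bit of a group by the linear form $\sum_i\mathrm{bit}_j(i)\,\xi_i$, and collect all these forms in a vector $\tilde y$. For each group, let $m_j=\sum_ii^j\xi_i^2$ and $t=\sum_ii\xi_i$, and take the three forms

$$m_0-u^2,\qquad m_1-ut,\qquad m_2-t^2 .\tag{4.1}$$

The last form is

$$\sum_{\text{groups}}(\mathbf 1^T\xi-u)^2+\sum_{\text{clauses}}(v^T\tilde y-v_0u)^2.\tag{4.2}$$

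Given a satisfying assignment, all forms vanish when $u=1$ and each $\xi$ is the unit vector indexed by the bits of its group. This proves i).

For ii), let $\omega=2^{-10}K^{-4}$. Suppose that $\|\zeta\|^2=g+1$ and that all forms have modulus at most $\omega$ at $\zeta$. We may assume that $u\ge0$. Summing $m_0-u^2$ over the groups gives $|u^2-1|\le\omega$. Hence $|u-1|\le\omega$, and $|m_0-1|\le2\omega$ in each group.

The identity $u^2t^2=(ut)^2$ and the bounds on (4.1) give

$$\sum_{i<j}(i-j)^2\xi_i^2\xi_j^2=m_0m_2-m_1^2\le\omega(m_0+2m_1+m_2)+2\omega^2\le2K^2\omega .$$

Choose $i_*$ with $\xi_{i_*}^2\ge1/(2K)$. Then $\sum_{j\ne i_*}\xi_j^2\le4K^3\omega$, so $\sum_{j\ne i_*}|\xi_j|\le1/16$. By (4.2), $|\mathbf 1^T\xi-1|\le\sqrt\omega+\omega\le1/64$. Therefore $\|\xi-e_{i_*}\|_1\le9/64$.

Let $y$ consist of the bits of the chosen indices. For every clause,

$$|v^Ty-v_0|\le45/64+\sqrt\omega+2\omega<1 .$$

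The left side is an integer, so $\varphi$ is satisfiable.

Finally, divide all forms by an integer $R=(gK)^{O(1)}$ that bounds their norms, and put $\Delta=\omega/((g+1)R)$. ∎

To obtain the factor $q^2$, we pack about $b^2/2$ scalar equations into a single equation $Z^TQZ=0$, where $Z$ has $b$ columns.

**Lemma 4.2.** Let $a,b,\ell\ge1$, $r=16a^2$, and let $\varphi$ have size at most $a^2b^2\ell$. In time $(ab2^\ell)^{O(1)}$, one can compute rational symmetric matrices $\hat Q_1,\dots,\hat Q_r$ of a common order at least $b2^\ell$, with $\|\hat Q_j\|\le1$ and $\hat Q_r=0$, and a rational $\hat\Delta\in[(ab2^\ell)^{-O(1)},1]$, such that:

i) if $\varphi$ is satisfiable, some $Z$ has $Z^TZ=I_b$ and $Z^T\hat Q_jZ=0$ for all $j$;

ii) otherwise, $\max_j\|Z^T\hat Q_jZ\|\ge\hat\Delta$ whenever $Z^TZ\succeq\frac34I_b$.

*Proof.* Apply Lemma 4.1 with $g=a^2b^2$. Since $3g+1\le8a^2\cdot b(b+1)/2$, the $Q_i$ can be placed as the blocks on and above the diagonals of $8a^2$ symmetric block matrices $\mathbf Q_j$ of order $bd$. Unused blocks are zero, and $\|\mathbf Q_j\|\le b$.

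Write $Z=[U;\Xi]$ with $U\in\mathbb R^{b\times b}$ and $\Xi\in\mathbb R^{bd\times b}$, and let $D_b=\mathrm{diag}(1,\dots,b)$. We use the $8a^2+4$ expressions

$$\Xi^T\mathbf Q_j\Xi,\qquad \Xi^T(W\otimes I_d)\Xi-U^TWU\quad\text{for }W=I_b,\ D_b,\ D_b^2,\ \mathbf 1\mathbf 1^T.\tag{4.3}$$

Each has the form $Z^TQZ$ with $\|Q\|\le b^2$. Divide these matrices by $b^2$ and append zero matrices to obtain $\hat Q_1,\dots,\hat Q_r$. For i), take $Z=2^{-1/2}[I_b;I_b\otimes\zeta]$ with $\zeta$ from Lemma 4.1.

For ii), put $\omega=(\Delta/(64b^3))^2$ and $\hat\Delta=\omega/(4b^2)$. Suppose that $Z^TZ\succeq\frac34I$ and that all expressions (4.3) have norm at most $\omega/4$. The one with $W=I_b$ gives $U^TU\succeq\frac14I$. After replacing $Z$ by $ZU^{-1}$, we have $U=I_b$, and all norms are at most $\omega$.

Let $\xi_i$ be the $i$th column of $\Xi$, with blocks $\xi_{1i},\dots,\xi_{bi}\in\mathbb R^d$. The $(i,i)$ entries for $W=I_b,D_b,D_b^2$ yield

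$$\sum_j(j-i)^2\|\xi_{ji}\|^2\le(1+i)^2\omega\le4b^2\omega .$$

Set $\zeta_i=\sum_j\xi_{ji}$. Then $\|\zeta_i-\xi_{ii}\|\le2b^{3/2}\sqrt\omega$. The expression with $W=\mathbf 1\mathbf 1^T$ gives $|\zeta_i^T\zeta_j-1|\le\omega$ for all $i,j$, so $\|\zeta_i-\zeta_1\|\le2\sqrt\omega$. Together, these estimates show that

$$\|\xi_i-e_i\otimes\zeta_1\|\le6b^2\sqrt\omega .$$

We also have $\|\xi_i\|,\|\zeta_1\|\le2$. Hence every block $Q$ of every $\mathbf Q_j$ satisfies

$$|\zeta_1^TQ\zeta_1|\le\omega+24b^3\sqrt\omega<\Delta/2\le\Delta\|\zeta_1\|^2 .$$

By Lemma 4.1, $\varphi$ is satisfiable. ∎

## 5. A matching lower bound

We now use the term $\mathrm{tr}\,S(Y)^{1/2}$ in (2.3) as a penalty that prescribes $r$ Gram matrices. The essential point is that its strength can be made $2^{-O(\sqrt r)}$.

Fix $\sigma\in\{1,-1\}$ and an integer $s\ge4$. Put $r=s^2$ and $\theta=1/(12s^3)$. For $j=1,\dots,r$, let

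$$c_j=(1+1/s)^{-j},\qquad \phi_j(t)=\frac{c_j^2}{c_j^2+t^2},\qquad \chi(t)=\prod_{i=1}^r\frac{t^2+(1+\sigma\theta)^2c_i^2}{t^2+c_i^2}.$$

Note that $\mathrm e^{-s}\le c_j\le1$.

**Lemma 5.1.** We have $\chi=1+\sigma\sum_jw_j\phi_j$, where $w_j\ge\theta/2$ and $\sum_jw_j\le1/8$. The numbers

$$\gamma_j=\frac1\pi\int_0^\infty\frac{\phi_j}{\chi}\,\mathrm dt$$

lie in $[c_j/3,c_j]$. All $w_j$ and $\gamma_j$ are rational and computable in time $s^{O(1)}$.

*Proof.* Write $(1+\sigma\theta)^2=1+\sigma\tau$, where $\theta\le\tau\le3\theta$. Then $\chi=\prod_i(1+\sigma\tau\phi_i)$, and partial fractions in $t^2$ give

$$w_j=\tau\prod_{i\ne j}\Big(1+\frac{\sigma\tau c_i^2}{c_i^2-c_j^2}\Big).$$

Since $c_i^2/|c_i^2-c_j^2|\le s+1$ and $r\tau(s+1)\le1/2$, the product lies in $[1/2,2]$. Thus $\theta/2\le w_j\le6\theta$ and $\sum_jw_j\le1/(2s)$.

In particular, $1/2\le\chi\le3/2$. Together with $\int_0^\infty\phi_j\,\mathrm dt=\pi c_j/2$, this gives the bounds on $\gamma_j$. Finally, $\phi_j/\chi$ is a rational linear combination of the functions $1/(t^2+x^2)$ with $x=(1+\sigma\theta)c_i$. Their integrals are $\pi/(2x)$. ∎

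Consider the convex set of tuples $\Lambda=(\Lambda_1,\dots,\Lambda_r)$ of positive semidefinite $b\times b$ matrices with $I+\sigma\sum_j\Lambda_j\succeq0$. For such a tuple and $t>0$, the matrix $\Pi(t)=I+\sigma\sum_j\phi_j(t)\Lambda_j$ is positive definite. Define

$$\mathcal D(\Lambda)=\frac1\pi\int_0^\infty\Big(\mathrm{tr}\frac{\Pi}{\chi}-b-\ln\det\frac{\Pi}{\chi}\Big)\,\mathrm dt .$$

This function is convex and nonnegative. It vanishes when $\Lambda_j=w_jI$ for all $j$.

**Lemma 5.2.**

i) Let $V=[V_1;\dots;V_r]$ have $b$ columns and satisfy $I+\sigma V^TV\succeq0$. Put $\Lambda_j=V_j^TV_j$, and let $C_0=\mathrm{diag}(c_jI)$ and $\Gamma=\mathrm{diag}(\gamma_jI)$ be partitioned like the rows of $V$. Then

$$\mathcal D(\Lambda)=\sigma\,\mathrm{tr}(V^T\Gamma V)-\mathrm{tr}\big(C_0(I+\sigma VV^T)C_0\big)^{1/2}+\mathrm{tr}\,C_0+\sigma b\sum_j(\theta c_j-\gamma_jw_j).$$

ii) If $0<\delta\le\theta$ and $\max_j\|\Lambda_j-w_jI\|_F\ge\delta$, then $\mathcal D(\Lambda)\ge2^{-25s}\delta^2$.

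*Proof.* i) We use $\sqrt x=\frac1\pi\int_0^\infty\ln(1+x/t^2)\,\mathrm dt$. For $S=C_0(I+\sigma VV^T)C_0$, the matrix determinant lemma gives $\det(S+t^2I)=\det(C_0^2+t^2I)\det\Pi(t)$. Hence

$$\frac1\pi\int_0^\infty\ln\det\Pi\,\mathrm dt=\mathrm{tr}\,S^{1/2}-\mathrm{tr}\,C_0,\qquad \frac1\pi\int_0^\infty\ln\chi\,\mathrm dt=\sigma\theta\sum_jc_j .$$

The remaining terms contribute $\sigma\sum_j\gamma_j\,\mathrm{tr}(\Lambda_j-w_jI)$.

ii) Put $E_j=\Lambda_j-w_jI$. By convexity, we may assume that $\max_j\|E_j\|_F=\delta$. The eigenvalues $u$ of $\Pi/\chi-I=\sigma\sum_j\phi_jE_j/\chi$ then satisfy $|u|\le2r\delta<1$, so that $u-\ln(1+u)\ge u^2/4$. Since $\chi\le3/2$,

$$\mathcal D(\Lambda)\ge\frac1{9\pi}\int_0^\infty\Big\|\sum_j\phi_jE_j\Big\|_F^2\mathrm dt=\frac1{18}\sum_{i,j}\frac{c_ic_j}{c_i+c_j}\,\mathrm{tr}(E_iE_j).\tag{5.1}$$

The Cauchy matrix $\mathcal C=(1/(c_i+c_j))$ is positive definite. Therefore $x^T\mathcal Cx\ge x_j^2/(\mathcal C^{-1})_{jj}$ for all $x$ and $j$. With $h=\ln(1+1/s)\ge1/(s+1)$, Cauchy's determinant formula gives

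$$(\mathcal C^{-1})_{jj}=2c_j\prod_{i\ne j}\Big(\frac{c_i+c_j}{c_i-c_j}\Big)^2\le2c_j\prod_{i\ge1}\coth^4\frac{ih}2\le2c_j\,\mathrm e^{\pi^2/h}.$$

The last step uses the fact that $\ln\coth(u/2)$ is decreasing and has integral $\pi^2/4$ over $(0,\infty)$. Apply these estimates to each matrix entry in (5.1), choosing $j$ with $\|E_j\|_F=\delta$. Since $s\ge4$,

$$\mathcal D(\Lambda)\ge\frac{\delta^2}{36}\,\mathrm e^{-s-\pi^2(s+1)}\ge2^{-25s}\delta^2.\qquad∎$$

*Remark.* For $b=1$ and $\sigma=-1$, the logarithmic integral, the Cauchy matrix, and their use as a penalty appear in [14, Lem. 3.2]. There, the nodes are $c_j=j$, and each node encodes one Boolean variable. Here the nodes follow Newman's geometric spacing [9], which gives the bound $2^{-O(\sqrt r)}$. By Lemma 4.2, each node encodes on the order of $b^2\ell$ variables.

**Proposition 5.3.** Let a type $(q_1,q_2,q_3)$ with $q\ge1$ be given, and put $b=\max_iq_i$. Let $a,\ell\ge1$, and let $\varphi$ have size at most $a^2b^2\ell$. In time $(aq2^\ell)^{O(1)}$, one can compute data $G,B,\rho$ of this type, with $G$ square, and rational numbers $\bar f$ and $\eta\in(0,1]$, such that

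$$\varphi\text{ satisfiable}\ \Longrightarrow\ f_*\le\bar f,\qquad \varphi\text{ unsatisfiable}\ \Longrightarrow\ f_*\ge\bar f+\eta .$$

Moreover, $n\ge b2^\ell$ and $n\rho/\eta\le(q2^{a+\ell})^{O(1)}$. For the types $(q,0,0)$ and $(0,0,q)$, one can take $\rho=3$.

*Proof.* We first treat the types $(b,0,0)$, $(0,b,0)$ and $(0,0,b)$. Put $\sigma=-1$ for the first and $\sigma=1$ for the other two. Let $s=4a$, and take $\hat Q_j$ and $\hat\Delta$ from Lemma 4.2.

*Construction.* A rational positive semidefinite matrix can be factored as $R^TR$, with $R$ rational and rectangular, in polynomial time. Indeed, Gaussian elimination writes it as $\sum_id_iv_iv_i^T$ with rational $d_i\ge0$. Each $d_i=x/y=xy/y^2$ is a short sum of rational squares, as the binary expansion of $xy$ shows.

Choose rational matrices $R_j$ with

$$R_j^TR_j=w_j(I+\hat Q_j),$$

and let $R=[R_1;\dots;R_r]$ have $N$ rows. Since $\hat Q_r=0$, the matrix $R$ has full column rank, and so $N\ge b2^\ell$. Partition $C_0$ and $\Gamma$ like the rows of $R$, and put

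$$H=I-R(R^TR)^{-1}R^T,\qquad \Omega=2\sigma\Gamma+H,\qquad \kappa=(1+\sigma\theta)^r .$$

Then $\kappa^2=\chi(0)=1+\sigma\sum_jw_j$. With $n=N+b$ and $k_p=N$, define $M=\mathrm{diag}(M_1,\mu I_b)$ and $C$ as follows.

| Type | $M_1$ | $\mu$ | $C$ | Spectrum of $M$ lies in |
|---|---|---|---|---|
| $(b,0,0)$ | $2I-\Omega$ | $2$ | $[C_0;0]$ | $[1,4]$ |
| $(0,b,0)$ | $\Omega-\frac{c_r}{3}I$ | $c_r/3$ | $[C_0;0]$ | $[c_r/3,3]$ |
| $(0,0,b)$ | $\frac12\Omega+\frac14I$ | $1/4$ | $\mathrm{diag}(C_0,\kappa I_b)$ | $[1/4,2]$ |

In all three cases, $A=\mathrm{diag}(I_N,-\sigma I_b)$ and $\Sigma=-\sigma I_b$. For $Y=[V;V_0]$, the constraint $Y^TAY=\Sigma$ reads $V_0^TV_0=I+\sigma V^TV$. Furthermore, $S(Y)=C_0(I+\sigma VV^T)C_0$, and

$$\mathrm{tr}\big(M(A-Y\Sigma Y^T)\big)=\mathrm{tr}\,M_1+\mathrm{tr}\big(V^T(\sigma M_1+\mu I)V\big).$$

For the first two types, this gives $F_0(Y)=\mathrm{tr}\,M_1+\mathrm{tr}(V^T\Omega V)$. For the third, $Y_-=Y$ and $\|V_0\|_F^2=b+\|V\|_F^2$, so

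$$F_0(Y)=\mathrm{const}+\mathrm{tr}(V^T\Omega V)+\|V_0-\kappa I\|_F^2 .$$

By Lemma 5.2 i), there is an explicitly computable rational number $F_1$ such that

$$F(Y)=F_1+2\mathcal D(\Lambda)+\|HV\|_F^2+\big\{\|V_0-\kappa I\|_F^2\big\},\tag{5.2}$$

where the term in braces is present only for the third type.

*The satisfiable case.* Take $Z$ from Lemma 4.2 i), and put $V=RZ$ and $V_0=\kappa I$. Then $V_j^TV_j=w_jI$ and $HV=0$. Thus $Y$ is feasible and $F(Y)=F_1$. Since $\|Y\|_F^2\le2b$, every $X\in\mathcal X(Y)$ satisfies $\|X\|_F^2\le n+2\|Y\|_F^2\le5n$.

*The unsatisfiable case.* Put $\delta=\theta\hat\Delta/24$ and $\eta_0=2^{-25s}\delta^2$. Suppose that $F(Y)<F_1+\eta_0$ for some feasible $Y$. By (5.2) and Lemma 5.2 ii),

$$\|V_j^TV_j-w_jI\|<\delta\quad\text{for all }j,\qquad \|HV\|<\delta .$$

In particular, $\|V\|^2\le1/8+r\delta\le1$. Write $(I-H)V=RZ$. Then $\|R_jZ\|\le1$ and $\|R_jZ-V_j\|<\delta$, whence $\|Z^TR_j^TR_jZ-w_jI\|<3\delta$. Dividing by $w_j\ge\theta/2$ gives

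$$\|Z^T(I+\hat Q_j)Z-I\|<\hat\Delta/4\quad\text{for all }j.$$

The case $j=r$ shows that $\|Z^TZ-I\|<\hat\Delta/4$. Hence $Z^TZ\succeq\frac34I$ and $\|Z^T\hat Q_jZ\|<\hat\Delta/2$ for all $j$. This contradicts Lemma 4.2 ii). By Proposition 2.1, $f_{M,C}\ge F_1+\eta_0$ on the whole feasible set.

*Least squares form.* Round upward the square roots of the pivots in the $LDL^T$ factorization of $M$. In polynomial time, this gives a square rational $G$ with

$$M\preceq G^TG\preceq\Big(1+\frac{\eta_0}{80n}\Big)M .$$

Put $B=G^{-T}C$. Then $f\ge f_{M,C}+\|B\|_F^2$ everywhere, and the difference is at most $\eta_0/4$ when $\|X\|_F^2\le5n$. With $\bar f=F_1+\|B\|_F^2+\eta_0/4$, the two cases give $f_*\le\bar f$ and $f_*\ge\bar f+3\eta_0/4$, respectively. By the table, we can take $\rho=3$ for the first and third types, and $\rho=3^s$ for the second.

*General types.* Carry out the construction for a largest entry of the type. Supply the other two entries by Lemma 2.3 and a permutation of rows and columns, using the least integer $\lambda\ge17n\rho^2/\sqrt{\eta_0}$. This lowers $f_*$ by at most $\eta_0/4$ and replaces $\rho$ by $\lambda$.

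Thus $\eta=\eta_0/2$ works for every type. Since $\eta_0\ge2^{-100a}(ab2^\ell)^{-O(1)}$, the stated bounds follow. ∎

**Theorem 5.4.** Assume ETH. There is an absolute constant $c>0$ such that, for each type with defect $q\ge1$, no algorithm computes $f_*$ within $\varepsilon$ on all instances of that type in time

$$2^{cq^2L^3}\,\mathrm{poly}(\beta).$$

This remains true when $G$ is square and $\rho/\varepsilon\le n^{O(1)}$. On Stiefel manifolds and $J$-orthogonal groups, one may also require $\rho=3$.

*Proof.* Fix the type, and recall that $b\ge q/3$. Given a formula of size $\nu$, apply Proposition 5.3 with

$$a=\ell=\lceil(\nu/b^2)^{1/3}\rceil,$$

and put $\varepsilon=\eta/3$. For large $\nu$, we have $2^\ell\ge q$ and $q^2\ell^3\le72\nu$. Hence $L\le c_1\ell$ for an absolute constant $c_1$. Since $n\ge2^\ell$, we also have $\rho/\varepsilon\le n^{O(1)}$. Both $\beta$ and the construction time are $2^{O(\ell)}$.

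An approximation of $f_*$ within $\varepsilon$ decides the formula. The supposed algorithm would therefore decide satisfiability in time $2^{72cc_1^3\nu+o(\nu)}$. This contradicts ETH when $c<c_0/(72c_1^3)$. ∎

By (2.1), relative error $\varepsilon/(4n\rho^2)$ implies absolute error $\varepsilon$. Thus Corollary 3.4 is optimal in the same sense. The reduction also has a consequence that does not need ETH.

**Corollary 5.5.** For a fixed type, computing $f_*$ within an accuracy $\varepsilon$ given in binary takes polynomial time if $q=0$, and is NP-hard otherwise.

*Proof.* For $q=0$, we have $f_*=\|G\|_F^2+\|B\|_F^2-2\|G^TB\|_*$. For $q\ge1$, Proposition 5.3 with $\ell=1$ and $a=\nu$ is a polynomial-time reduction. ∎

*Remark.* For type $(1,0,0)$, Corollary 5.5 recovers [14, Thm. 1.1]. By Theorem 3.3, for fixed $q$ this NP-hardness cannot persist when $\rho/\varepsilon\le n^{O(1)}$, unless all of NP can be solved in quasi-polynomial time.

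*Remark.* For square $G$, the substitution $X'=GX$ identifies $f_*$ with the squared distance from $B$ to $\mathrm{iSt}_{A',J}$, where $A'=G^{-T}AG^{-1}$. The lower bounds therefore apply to the global nearest-point problem on the manifolds of [17], even when $A'$ is well conditioned and has a single negative eigenvalue.

## 6. Conclusion

Under ETH, the global Procrustes problem on an indefinite Stiefel manifold of defect $q\ge1$ has complexity $2^{\Theta(q^2L^3)}$, up to polynomial factors. The exponent has the same origin in both bounds: the square root needs about $L^2$ poles, each pole contributes about $q^2$ quadratic functions, and each function carries about $L$ bits. A single negative sign or a single missing column thus changes the cost at inverse polynomial accuracy from that of one SVD to $n^{\Theta(\log^2n)}$.

Algorithm 1 establishes a worst-case bound and is not intended for numerical use. Whether the reduced function (2.3) and its rational approximation can support a practical global method remains open.
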